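# The number of sparse linear inequalities needed to approximate the semidefinite cone within trace normalized distance $D>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yoshise showed that the trace normalized distance to the semidefinite cone is $\frac{\sqrt n-1}{2}$ for the polyhedral cone $\mathcal{DD}_n^*$ and $\frac{n-2}{n}$ for the nonpolyhedral cone $\mathcal{SDD}_n^*$. We determine how much of this gap can be closed by sparse linear inequalities without auxiliary variables. For $D\ge D_0>1$ and $2\le k\le n$, the least number of valid inequalities on $k\times k$ principal submatrices that give distance at most $D$ is $\Theta\big(n^2(1+\frac{\ln n}{k\ln D})\big)$, with constants depending only on $D_0$. We also find the exact leading constant when $k$ is fixed, $D\to\infty$ and $\ln D=o(\ln n)$. Every system with $O(n^2)$ nonzero coefficients has distance $n^{\Omega(1)}$, whereas $O(n^2)$ explicit inequalities on submatrices of order $O(\ln n)$ attain any fixed distance $D>1$.

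## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle:=\sum_{i,j}A_{i,j}B_{i,j}$, and let $\mathcal S^n_+$ be the semidefinite cone. A semidefinite program has the form
$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad X\in\mathcal L,\quad X\in\mathcal S^n_+,$$
where $\mathcal L$ is an affine subspace. Replacing $\mathcal S^n_+$ by a larger polyhedral cone gives a linear program, whose cost depends on both the number and the sparsity of the inequalities. Cutting-plane methods therefore often start from sparse cones. Two examples are the dual $\mathcal{DD}_n^*$ of the cone of diagonally dominant matrices [1] and the cone $\mathcal{SDB}_n^*$ of Wang, Tanaka and Yoshise [9].

Wang and Yoshise [10] measured the quality of such relaxations by the trace normalized distance. They obtained the value $\frac{\sqrt n-1}{2}$ for $\mathcal{DD}_n^*$, and the value $\frac{n-2}{n}$ for the cone $\mathcal{SDD}_n^*$ of matrices whose $2\times2$ principal submatrices are semidefinite. This leaves open whether the growth of the first value is peculiar to $\mathcal{DD}_n^*$ or is shared by all comparably sparse polyhedral cones.

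Other earlier work does not settle this question. Bertsimas and Cory-Wright [4] bounded Frobenius norms and minimum eigenvalues on the same two cones. Blekherman et al. [5] studied semidefinite constraints on $k\times k$ principal submatrices, under a normalization that cannot separate $\mathcal{DD}_n^*$ from $\mathcal{SDD}_n^*$ [10, Theorem 1]. Fawzi [6] and Song and Parrilo [8] proved superpolynomial size bounds for stricter notions of approximation. Those bounds do not apply to the accuracies considered here, which polynomially many inequalities can reach. Günlük et al. [7] recently constructed sparse cuts adapted to a given instance, whereas our inequalities must work for the whole cone.

In this paper, we optimize over all systems of linear inequalities in the entries of $X$ that are valid for $\mathcal S^n_+$. For each fixed $D>1$, we prove that $\Theta(n^2\ln n)$ nonzero coefficients are necessary and sufficient for distance at most $D$. With $O(n^2)$ nonzero coefficients, the distance must grow as a power of $n$.

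More generally, for $D\ge D_0>1$ we determine, up to factors depending on $D_0$, how many inequalities on $k\times k$ principal submatrices are needed. If $k$ is fixed, $D\to\infty$ and $\ln D=o(\ln n)$, this number is asymptotic to
$$\frac{n^2\ln n}{2\ln D}\quad(k=2),\qquad\qquad \frac{n^2\ln n}{4(k-2)\ln D}\quad(k\ge3).$$
All upper bounds come from one explicit construction.

Section 2 defines the approximations and their sizes. Section 3 states and proves the results, and Section 4 discusses their limits.

## 2 Sparse polyhedral approximations of the semidefinite cone

Write $[n]:=\{1,\dots,n\}$, and let $e_1,\dots,e_n$ be the unit coordinate vectors. Let $\operatorname{dist}(X)$ be the Frobenius distance from $X$ to $\mathcal S^n_+$, which is the Euclidean norm of the vector of negative eigenvalues of $X$. This function is positively homogeneous, is $1$-Lipschitz, and is at most $\|X\|_F$. The trace normalized distance of [10] is
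$$\overline{\operatorname{dist}}_T(\mathcal S,\mathcal S^n_+):=\sup\{\operatorname{dist}(X)\mid X\in\mathcal S,\ \operatorname{Tr}(X)=1\}.$$

The inequality $\langle A,X\rangle\ge0$ is valid on $\mathcal S^n_+$ exactly when $A\in\mathcal S^n_+$. We call a finite set $\mathcal A\subseteq\mathcal S^n_+\setminus\{0\}$ a *system*, and put
$$\mathcal A^*:=\{X\in\mathbb S^n\mid\langle A,X\rangle\ge0\ \ (A\in\mathcal A)\},\qquad d(\mathcal A):=\overline{\operatorname{dist}}_T(\mathcal A^*,\mathcal S^n_+).$$
Every polyhedral cone containing $\mathcal S^n_+$ has the form $\mathcal A^*$.

Since $A_{i,j}^2\le A_{i,i}A_{j,j}$, the inequality given by $A$ involves only the principal submatrix indexed by $\operatorname{supp}(A):=\{i\mid A_{i,i}>0\}$. The *width* of $A$ is $|\operatorname{supp}(A)|$, and the *total width* of $\mathcal A$ is
$$w(\mathcal A):=\sum_{A\in\mathcal A}|\operatorname{supp}(A)|.$$
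The total width counts the nonzero diagonal coefficients, so it is at most the number of all nonzero coefficients. Define
$$N_k(n,D):=\min\{|\mathcal A|\mid d(\mathcal A)\le D,\ \text{every }A\in\mathcal A\text{ has width at most }k\},$$
$$W(n,D):=\min\{w(\mathcal A)\mid d(\mathcal A)\le D\},$$
where $\min\emptyset=\infty$. In $W(n,D)$ the individual widths are unrestricted.

For example, $\mathcal{DD}_n^*$ is given by the $n^2$ matrices $e_ie_i^T$ and $(e_i\pm e_j)(e_i\pm e_j)^T$, $i<j$. Its inequalities say that
$$|X_{i,j}|\le\tfrac12(X_{i,i}+X_{j,j})\qquad(i,j\in[n]).\tag{1}$$
The cone $\mathcal{SDB}_n^*$ uses the vectors $e_i+\alpha e_j$ for six values of $\alpha$ [9]. Both systems have total width $O(n^2)$.

## 3 The number of sparse inequalities needed for a given distance

**Theorem 1.** *For every $D_0>1$ there are $c_1,c_2>0$ such that, for all $D\ge D_0$ and $2\le k\le n$,*
$$c_1n^2\Big(1+\frac{\ln n}{k\ln D}\Big)\le N_k(n,D)\le c_2n^2\Big(1+\frac{\ln n}{k\ln D}\Big),$$
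$$c_1n^2\Big(1+\frac{\ln n}{\ln D}\Big)\le W(n,D)\le c_2n^2\Big(1+\frac{\ln n}{\ln D}\Big).$$

**Theorem 2.** *Let $n\to\infty$, and suppose that $D=D(n)\to\infty$ and $\ln D=o(\ln n)$. Put $Q:=\dfrac{n^2\ln n}{4\ln D}$. Then*
$$W(n,D)=(1+o(1))\,Q,\qquad N_2(n,D)=(2+o(1))\,Q,$$
*and, for every fixed $k\ge3$,*
$$N_k(n,D)=\frac{1+o(1)}{k-2}\,Q.$$

**Corollary 1.** *As $n\to\infty$, the following hold.*

1. *For fixed $s>0$, every system of total width at most $sn^2$ satisfies $d(\mathcal A)\ge n^{1/(4s)-o(1)}$.*
2. *For fixed $D>1$, the least number of nonzero coefficients in a system with $d(\mathcal A)\le D$ is $\Theta(n^2\ln n)$.*
3. *For fixed $D>1$ and $2\le k=k(n)\le n$, we have $N_k(n,D)=O(n^2)$ if and only if $k=\Omega(\ln n)$.*

The bounds on $N_k$ in Theorem 1 do not extend below $1$, the limiting distance of $\mathcal{SDD}_n^*$. The next observation, proved in Appendix A, shows that for fixed $k$ the order of $N_k$ jumps there from $n^2\ln n$ to at least $n^3$.

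**Proposition 1.** *Let $0\le D<1$ and $h:=\lfloor 2/(1-D)\rfloor+1$. If $n\ge h$ and $2\le k\le n$, then $N_k(n,D)\ge(n/k)^3\big/\binom h3$.*

Table 1 lists the three ingredients of Theorems 1 and 2. They are combined in Section 3.4.

| Bound | Statement | Technique |
|---|---|---|
| Lower, arbitrary widths | Proposition 2 | Count dimensions at each scale of the diagonal |
| Lower, fixed width | Proposition 3 | Count signs as well as dimensions |
| Upper | Proposition 4 | Let one inequality serve many scales |

*Table 1: Proof techniques for Theorems 1 and 2.*

### 3.1 A lower bound on the total width

Throughout Sections 3.1 and 3.2, we assume that $D\ge1$ and $d(\mathcal A)\le D$. We scale each $A\in\mathcal A$ so that $\operatorname{Tr}(A)=1$.

**Proposition 2.** *If $0<\eta\le\frac14$ and $n\ge1/\eta$, then*
$$w(\mathcal A)\ge\frac{(1-2\eta)\,n^2\ln(\eta n)}{4\ln D+2\ln(128/\eta)+2}.$$

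The starting point is [10, Proposition 1]: each extreme point of the trace-one slice of $\mathcal{DD}_n^*$ has a single nonzero diagonal entry. We use matrices with about $z$ heavy diagonal entries, for every scale $z$. A coefficient $A_{i,i}$ is effective against them only if it is within a factor of about $D^2$ of $z/n$. Each scale needs about $n^2$ effective coefficients, and there are about $\ln n/(4\ln D)$ separate scales.

Let $z\in[1,n/2]$ be real, let $h:=\lfloor z\rfloor\ge z/2$, and let $H\subseteq[n]$ have $h$ elements and complement $H^c$. Put
$$\mu_A:=\frac1n+\frac1z\sum_{i\in H}A_{i,i},\qquad\lambda_{A,i}:=\frac{nA_{i,i}}z,\qquad\varphi(\lambda):=\frac{4\lambda}{(1+\lambda)^2}.$$
Then $\varphi(\lambda)\le\min\{1,4\lambda,4/\lambda\}$ for $\lambda>0$. For $i\in H$ we have $\mu_A\ge(1+\lambda_{A,i})/n$, and hence
$$\frac{4A_{i,i}}{\mu_A^2}\le zn\,\varphi(\lambda_{A,i}).\tag{2}$$

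**Lemma 1.** *If $B\in\mathbb R^{H\times H^c}$ satisfies $\mu_A+2\sum_{i\in H,\,j\in H^c}A_{i,j}B_{i,j}\ge0$ for all $A\in\mathcal A$, then $\|B\|_F\le4D$.*

*Proof.* List the indices of $H$ first, and set
$$\Delta:=\frac1nI+\frac1z\sum_{i\in H}e_ie_i^T,\qquad\hat B:=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}.$$
The assumption says that $X:=\Delta+\hat B$ lies in $\mathcal A^*$. Since $0<\operatorname{Tr}(X)\le2$, we have $\operatorname{dist}(X)\le2D$. The negative eigenvalues of $\hat B$ are the negatives of the nonzero singular values of $B$. Also $\|\Delta\|_F\le\operatorname{Tr}(\Delta)\le2$. Therefore
$$\|B\|_F=\operatorname{dist}(\hat B)\le\operatorname{dist}(X)+\|\Delta\|_F\le2D+2\le4D.\qquad\square$$

The next lemma is an elementary relative of a theorem of Ball and Prodromou [2] on long vectors in intersections of slabs.

**Lemma 2.** *Let $f_1,\dots,f_N\in\mathbb R^\nu$, and suppose that every point of $K:=\{y\mid|\langle f_r,y\rangle|\le1\ (r\in[N])\}$ has norm at most $R$. Then, for every $\theta>0$,*
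$$\sum_{r=1}^N\min\{1,\|f_r\|^2/\theta\}\ge\nu-\theta R^2.$$

*Proof.* Let $\nu_1$ be the number of $r$ with $\|f_r\|^2>\theta$, and let $\nu_2$ be the sum of $\|f_r\|^2/\theta$ over the remaining $r$. The left-hand side is $\nu_1+\nu_2$.

Restrict the quadratic form $T(y):=\sum_r\langle f_r,y\rangle^2$ to the orthogonal complement of the $\nu_1$ long vectors. There it has trace at most $\theta\nu_2$, so at most $\nu_2$ of its eigenvalues exceed $\theta$. Hence $T(y)\le\theta\|y\|^2$ on a subspace $V$ with $\dim V\ge\nu-\nu_1-\nu_2$.

At a vertex $y$ of the polytope $K\cap V$, at least $\dim V$ of the numbers $|\langle f_r,y\rangle|$ equal $1$. Thus $\dim V\le T(y)\le\theta R^2$. $\square$

**Lemma 3.** *Let $0<\eta\le\frac14$, $\Lambda\ge128D^2/\eta$ and $\psi(\lambda):=\min\{1,\Lambda\lambda,\Lambda/\lambda\}$. For every $z\in[1,\eta n]$,*
$$\sum_{A\in\mathcal A}\ \sum_{i\in\operatorname{supp}(A)}\psi(nA_{i,i}/z)\ge(1-2\eta)n^2.$$

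*Proof.* Fix $H$, and let $f_A\in\mathbb R^{H\times H^c}$ have entries $2A_{i,j}/\mu_A$. By Lemma 1, these vectors satisfy the assumption of Lemma 2 with $\nu=h(n-h)$ and $R=4D$. Since $\sum_jA_{i,j}^2\le A_{i,i}\operatorname{Tr}(A)=A_{i,i}$, inequality (2) gives
$$\|f_A\|_F^2\le zn\sum_{i\in H}\varphi(\lambda_{A,i}).$$
Take $\theta:=\eta hn/(16D^2)$. Then $zn/\theta\le32D^2/\eta\le\Lambda/4$, so
$$\min\{1,\|f_A\|_F^2/\theta\}\le\sum_{i\in H\cap\operatorname{supp}(A)}\psi(\lambda_{A,i}).$$
Lemma 2 now yields
$$\sum_{A\in\mathcal A}\ \sum_{i\in H\cap\operatorname{supp}(A)}\psi(\lambda_{A,i})\ge h(n-h)-\eta hn\ge(1-2\eta)hn.$$
Average this over all $h$-element sets $H$. The numbers $\lambda_{A,i}$ do not depend on $H$, and each index lies in $H$ with probability $h/n$. The claim follows. $\square$

*Proof of Proposition 2.* Take $\Lambda=128D^2/\eta$. For every $a>0$,
$$\int_0^\infty\psi(a/z)\,\frac{dz}z=2\ln\Lambda+2.\tag{3}$$
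Integrating Lemma 3 over $[1,\eta n]$ against $dz/z$ therefore gives
$$(2\ln\Lambda+2)\,w(\mathcal A)\ge(1-2\eta)n^2\ln(\eta n).\qquad\square$$

### 3.2 A sharper lower bound for fixed width

**Proposition 3.** *Under the assumptions of Theorem 2, $N_2(n,D)\ge(2-o(1))Q$, and $N_k(n,D)\ge(1-o(1))Q/(k-2)$ for every fixed $k\ge3$.*

Lemma 3 treats each inequality as if it were two-sided. To obtain the exact constants, we also use that most entries must be bounded from both sides.

Assume that all widths in $\mathcal A$ are at most $k$. Let $0<\eta\le\frac14$ and $\Lambda:=128k^4D^2/\eta$. Call an index $j$ *large* for $A$ if $A_{j,j}\ge1/\Lambda$. Call an index $i$ *active* for $A$ at scale $z$ if $1/\Lambda<nA_{i,i}/z<\Lambda$. Let $q_A$ and $a_A(z)$ be the numbers of large and active indices, respectively.

**Lemma 4.** *For every $z\in[1,n/2]$,*
$$\sum_{A\in\mathcal A}q_A\,a_A(z)\ge2(1-\eta)\,n(n-1).$$

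*Proof.* For $i\ne j$ and $\sigma\in\{\pm1\}$, call $(i,j,\sigma)$ *blocked* if there is $A\in\mathcal A$ for which $i$ is active, $j$ is large and $\sigma A_{i,j}<0$. There are at most $\sum_Aq_Aa_A(z)$ blocked triples. Let $F$ be the set of ordered pairs $(i,j)$, $i\neq j$, that have an unblocked sign, and choose such a sign $\sigma_{i,j}$ for each. It suffices to prove that $|F|\le\eta n(n-1)$.

Fix $H$, and put $\beta:=2k^{-2}\sqrt{\Lambda/(zn)}$. Define $B_{i,j}:=\beta\sigma_{i,j}$ on $F\cap(H\times H^c)$ and $B_{i,j}:=0$ on the rest of $H\times H^c$.

Suppose that $A_{i,j}B_{i,j}<0$. Then either $i$ is not active for $A$, so that $\varphi(\lambda_{A,i})\le4/\Lambda$, or $A_{j,j}<1/\Lambda$. In both cases (2) gives
$$(2A_{i,j}/\mu_A)^2\le zn\,\varphi(\lambda_{A,i})A_{j,j}\le4zn/\Lambda,$$
and hence $2A_{i,j}B_{i,j}\ge-4\mu_A/k^2$. The block $H\times H^c$ of $A$ has at most $k^2/4$ nonzero entries, so $B$ satisfies the assumption of Lemma 1. Consequently,
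$$|F\cap(H\times H^c)|\le\frac{16D^2}{\beta^2}=\frac{\eta zn}{32}\le\eta h(n-h).$$
A given ordered pair lies in $H\times H^c$ with probability $\frac{h(n-h)}{n(n-1)}$. Averaging over $H$ completes the proof. $\square$

*Proof of Proposition 3.* Take $\eta=1/\ln D$ and $n$ large. Then $\ln\Lambda=(2+o(1))\ln D$ and $L:=\ln(n/\Lambda^2)=(1-o(1))\ln n$. We integrate Lemmas 3 and 4 against $dz/z$ over $[1,n/\Lambda^2]$, which is contained in $[1,\eta n]$.

On this interval, a large index $j$ satisfies $nA_{j,j}/z\ge n/(\Lambda z)\ge\Lambda$. It is therefore never active. Moreover, $\psi(nA_{j,j}/z)\le\Lambda^2z/n$, whose integral is at most $1$. There are at most $k-q_A$ other indices in $\operatorname{supp}(A)$. Each of them obeys (3) and is active on a set of $dz/z$-measure at most $2\ln\Lambda$. Hence
$$(2\ln\Lambda+2)\sum_A(k-q_A)+k|\mathcal A|\ge(1-2\eta)n^2L,$$
$$2\ln\Lambda\sum_Aq_A(k-q_A)\ge2(1-\eta)n(n-1)L.$$
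Since $k$ is fixed, these inequalities give
$$\sum_A(k-q_A)\ge(1-o(1))Q-o(|\mathcal A|),\qquad\sum_Aq_A(k-q_A)\ge(2-o(1))Q.\tag{4}$$

For $k=2$, the claim follows from the second inequality and $q(2-q)\le1$. For $k\ge3$, every integer $q$ satisfies
$$(k-3)(k-q)+q(k-q)=(k-1)(k-2)-(q-1)(q-2)\le(k-1)(k-2).$$
Adding $k-3$ times the first inequality of (4) to the second gives
$$(k-1)(k-2)|\mathcal A|\ge(k-1-o(1))Q-o(|\mathcal A|),$$
which proves the claim. $\square$

### 3.3 An explicit approximation

**Proposition 4.** *Let $n\ge2$, $m\ge1$ and $1\le\kappa\le n$ be integers, let $0<\varepsilon\le\frac18$ and $\rho\ge1+\varepsilon$, and let $p$ be the smallest prime larger than $n$. There is an explicit system $\mathcal A$ of rank-one matrices of width at most $\kappa+\min\{m,2\}$ such that*
$$|\mathcal A|\le n^2+p\big(n+\lceil n/m\rceil\big)\Big(\frac{\ln n}{2\kappa\ln\rho}+C_{\varepsilon,m}\Big),\qquad d(\mathcal A)^2\le(1+6\varepsilon)m^5\rho,$$
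*where $C_{\varepsilon,m}$ depends only on $\varepsilon$ and $m$.*

We aim at an approximate form of the inequality $\|X\|_F\le\operatorname{Tr}(X)$, which holds on $\mathcal{SDD}_n^*$ [4, Proposition 3]. For $m=\kappa=1$, our vectors are those of the expanded SD bases of [9], with geometrically spaced parameters. In general, each vector carries up to $\kappa$ of these parameters at once. They are placed along an arithmetic progression modulo $p$, as in the standard construction of orthogonal arrays. The main task is to show that they interfere little with one another.

**The construction.** Regard $[n]$ as a subset of $\mathbb Z_p$, and set $e_j:=0$ for $j\in\mathbb Z_p\setminus[n]$. Partition $[n]$ into intervals $J_1,\dots,J_{\lceil n/m\rceil}$ of size at most $m$, called *blocks*. For $J_b=\{j,\dots,j'\}$, let
$$U_b:=\{-e_j,\ e_j-e_{j+1},\ \dots,\ e_{j'-1}-e_{j'},\ e_{j'}\}.$$
These $|J_b|+1$ vectors sum to zero. For each index $r\in J_b$, both $e_r$ and $-e_r$ are sums of at most $m$ of them.

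Put
$$\delta:=\frac{\varepsilon^3}{30m^4},\qquad t_l:=\rho^{-l},\qquad M:=\Big\lceil\frac{\ln(n/\delta)}{2\ln\rho}\Big\rceil,$$
and let $l_0$ be the least nonnegative integer with $\sum_{l>l_0}(1+\varepsilon)^{-l/2}\le\delta$. Then
$$nt_M^2\le\delta,\qquad\sum_{l>l_0}t_l\le\sum_{l>l_0}\sqrt{t_l}\le\delta.\tag{5}$$
Partition $[M]$ into *groups* as follows. Each $l\le l_0$ forms its own group, and the remaining elements are split into as few intervals of size at most $\kappa$ as possible.

The system $\mathcal A$ consists of the $n^2$ matrices defining $\mathcal{DD}_n^*$ and all matrices $vv^T$ with
$$v=u+\sum_{l\in G}t_l\,e_{a+lb},\tag{6}$$
where $G$ is a group, $a\in\mathbb Z_p$, $1\le b\le\lceil n/m\rceil$ and $u\in U_b$. There are at most $l_0+M/\kappa+1$ groups. This gives the stated bounds on the size and the widths.

**The distance.** Fix $X\in\mathcal A^*$ with $\operatorname{Tr}(X)=1$, and extend it by zeros to indices in $\mathbb Z_p$. Inequality (1) holds for all indices. Write $x_j:=X_{j,j}\ge0$ and $y_b:=\sum_{j\in J_b}x_j$. For $i\in[n]$, define
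$$\gamma_{i,b}:=-\min_{u\in U_b}e_i^TXu,\qquad g_{i,b}:=\min\{\gamma_{i,b},x_i\},\qquad Z_{i,j}:=\min\{|X_{i,j}|,x_i\}.$$
The properties of $U_b$ show that $\gamma_{i,b}\ge0$ and that $|X_{i,j}|\le m\gamma_{i,b}$ for $j\in J_b$. Hence
$$Z_{i,j}\le m\,g_{i,b}\qquad(j\in J_b).\tag{7}$$

In the next two lemmas, $i$ is fixed and is omitted from $\gamma_b$, $g_b$ and $Z_j$. Put
$$E_j:=5\rho x_ix_j+Z_j^2.$$
If $g_b>t_Mx_i$, there is a unique $l\in[M]$ with
$$t_lx_i<g_b\le\rho\,t_lx_i,$$
which we call the *level* of $b$. Let $G_l$ be the group containing $l$, with $l$ itself removed. Every $r\in G_l$ satisfies $r>l_0$ and $0<|r-l|<p$.

**Lemma 5.** *Suppose that $b$ has level $l$, and put $\pi(r):=i+(r-l)b\in\mathbb Z_p$. Then*
$$(1-\delta)g_b^2\le(m+\delta)\rho\,x_iy_b+\sum_{r\in G_l}t_rE_{\pi(r)}.$$

*Proof.* In (6), take the group containing $l$, the residue $a=i-lb$, and a vector $u\in U_b$ with $e_i^TXu=-\gamma_b$. Then $v=t_le_i+u+\bar v$, where $\bar v:=\sum_{r\in G_l}t_re_{\pi(r)}$. Let $\xi:=\sum_{r\in G_l}t_rx_{\pi(r)}$. By (1) and (5),
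$$u^TXu\le my_b,\qquad2|u^TX\bar v|\le\delta y_b+2\xi,\qquad\bar v^TX\bar v\le\xi.$$
Inequality (1) also gives $|X_{i,j}|\le Z_j+x_j$, so
$$|e_i^TX\bar v|\le\sum_{r\in G_l}t_rZ_{\pi(r)}+\xi.$$
None of these estimates requires the indices involved to be distinct. Since $t_l\le1$, they imply
$$0\le v^TXv\le t_l^2x_i-2t_l\gamma_b+(m+\delta)y_b+5\xi+2t_l\sum_{r\in G_l}t_rZ_{\pi(r)}.$$
From $t_lx_i<g_b\le\gamma_b$ we get $2t_l\gamma_b-t_l^2x_i\ge t_lg_b$. Multiplying by $g_b/t_l$, which is at most $\rho x_i$, we obtain
$$g_b^2\le\rho x_i\big((m+\delta)y_b+5\xi\big)+\sum_{r\in G_l}2t_rg_bZ_{\pi(r)}.$$
The lemma follows from $2g_bZ_j\le g_b^2+Z_j^2$ and (5). $\square$

Call $b$ *exceptional* for $i$ if $g_b^2>(1+4\varepsilon)m\rho\,x_iy_b$. Let $\Gamma_i$ be the sum of $g_b^2$ over the exceptional blocks.

**Lemma 6.** *For every $i\in[n]$, $\Gamma_i\le\varepsilon\rho\,x_i$.*

*Proof.* By (5) and $x_i\le1$, the blocks with $g_b\le t_Mx_i$ contribute at most $\delta x_i$.

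Let $b$ be any other exceptional block, and let $l$ be its level. Since $\delta\le\varepsilon\le\frac18$, we have $(1-2\varepsilon)(1+4\varepsilon)m\ge(1+\varepsilon)m\ge m+\delta$. Thus $(m+\delta)\rho x_iy_b<(1-2\varepsilon)g_b^2$, and Lemma 5 gives
$$\sum_{r\in G_l}t_rE_{\pi(r)}>\varepsilon g_b^2.$$
As $\sum_{r\in G_l}\sqrt{t_r}\le1$, there is an $r\in G_l$ such that
$$g_b^2<\frac{\sqrt{t_r}\,E_j}{\varepsilon},\qquad\text{where }j=i+(r-l)b.\tag{8}$$
Charge $b$ to one such pair $(r,j)$. Note that $r>l_0$, and that $j\in[n]$ because $E_j>0$.

Since $r-l$ is invertible modulo $p$, the triple $(r,j,l)$ determines $b$. The blocks charged to a given pair $(r,j)$ therefore have distinct levels. Suppose that the smallest of these levels is $l^*$, and that its block has $g_b=g^*$. A block of level $l^*+s$, $s\ge1$, has $g_b\le\rho^{1-s}t_{l^*}x_i<\rho^{1-s}g^*$. Using $1-\rho^{-2}\ge\varepsilon$ and (8), we see that the sum of $g_b^2$ over the blocks charged to $(r,j)$ is at most
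$$\Big(1+\frac1{1-\rho^{-2}}\Big)(g^*)^2\le\frac{2\sqrt{t_r}\,E_j}{\varepsilon^2}.$$
Summing over $r$ and $j$ and applying (5) gives
$$\Gamma_i\le\delta x_i+\frac{2\delta}{\varepsilon^2}\sum_{j=1}^nE_j.$$

The nonexceptional blocks satisfy $\sum g_b^2\le2m\rho x_i$, because $\sum_by_b=1$. Hence, by (7),
$$\sum_{j=1}^nE_j\le5\rho x_i+m^3\sum_bg_b^2\le m^4(7\rho x_i+\Gamma_i).$$
Substituting the value of $\delta$, we conclude that
$$\Gamma_i\le\frac{\varepsilon}{30}x_i+\frac\varepsilon{15}(7\rho x_i+\Gamma_i)\le\frac{\varepsilon\rho x_i}2+\frac{\Gamma_i}2.\qquad\square$$

*Proof of Proposition 4.* Only the distance bound remains. Let $b(j)$ be the index of the block containing $j$. If $x_j\le x_i$, then (1) gives $|X_{i,j}|=Z_{i,j}$. By (7) and $x_i\le y_{b(i)}$,
$$X_{i,j}^2\le(1+4\varepsilon)m^3\rho\,y_{b(i)}y_{b(j)}+\begin{cases}m^2g_{i,b(j)}^2&\text{if }b(j)\text{ is exceptional for }i,\\0&\text{otherwise.}\end{cases}$$
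If $x_j>x_i$, the same bound holds with $i$ and $j$ exchanged. The first term is symmetric in $i$ and $j$, and $\sum_jy_{b(j)}\le m$. Summing over all ordered pairs and using Lemma 6, we obtain
$$\|X\|_F^2\le(1+4\varepsilon)m^5\rho+2m^3\sum_{i=1}^n\Gamma_i\le(1+6\varepsilon)m^5\rho.$$
This proves the proposition, since $\operatorname{dist}(X)\le\|X\|_F$. $\square$

### 3.4 Proofs of the main results

*Proof of Theorem 1.* Apply Proposition 4 with $m=1$, $\kappa=k-1$, $\rho=D$ and $\varepsilon=\min\{\frac18,\frac{D_0-1}6\}$. Then $d(\mathcal A)^2\le D_0D\le D^2$. Since $p\le2n$ by Bertrand's postulate and $k-1\ge k/2$, we obtain the upper bound on $N_k$. The upper bound on $W$ follows from $W\le2N_2$.

For the lower bounds, let $d(\mathcal A)\le D$. The trace-one slice of $\mathcal A^*$ contains no ray. Indeed, a nonzero traceless direction has a negative eigenvalue, so the distance would be unbounded along it. The slice is thus a polytope of dimension $\frac{n(n+1)}2-1$, and
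$$w(\mathcal A)\ge|\mathcal A|\ge\frac{n(n+1)}2.$$
This suffices for $n<16$, where $\ln n/\ln D$ is bounded in terms of $D_0$. For $n\ge16$, Proposition 2 with $\eta=\frac14$ also gives
$$w(\mathcal A)\ge\frac{n^2\ln(n/4)}{8\ln D+30}\ge\frac{n^2\ln n}{(16+60/\ln D_0)\ln D}.$$
If all widths are at most $k$, then $|\mathcal A|\ge w(\mathcal A)/k$. Combining these estimates proves both lower bounds. $\square$

*Proof of Theorem 2.* The lower bounds are Proposition 3 and Proposition 2 with $\eta=1/\ln D$.

For the upper bounds, fix $m$ and $\kappa$, and apply Proposition 4 with $\varepsilon=\frac18$ and $\rho=D^2/(2m^5)$. For large $n$, this gives $d(\mathcal A)\le D$. We have $\ln\rho=(2+o(1))\ln D$ and $Q/n^2\to\infty$, and $p=(1+o(1))n$ by the prime number theorem. Hence
$$|\mathcal A|\le\Big(1+\frac1m+o(1)\Big)\frac Q\kappa.$$
For $k=2$, take $m=\kappa=1$. For $k\ge3$, take $\kappa=k-2$. Since $m$ is arbitrary, $\limsup N_k/Q\le1/(k-2)$. Finally, $W\le kN_k$ gives $\limsup W/Q\le k/(k-2)$ for every $k\ge3$, so $\limsup W/Q\le1$. $\square$

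*Proof of Corollary 1.* For part 1, we may assume that $d(\mathcal A)$ is finite. Proposition 2 with $D=\max\{1,d(\mathcal A)\}$ and $\eta=1/\ln n$ gives $4s\ln D\ge(1-o(1))\ln n$. In particular, $D=d(\mathcal A)$ for large $n$. Part 2 follows from Theorem 1, because the least number of nonzero coefficients lies between $W$ and $4N_2$. Part 3 is immediate from Theorem 1. $\square$

## 4 Concluding remarks

We determined the order of the number of inequalities of width at most $k$ needed for trace normalized distance $D\ge D_0>1$. We also found the leading constant for fixed $k$ when $D\to\infty$ and $\ln D=o(\ln n)$. With $O(n^2)$ nonzero coefficients, the exponent $\frac12$ in the distance of $\mathcal{DD}_n^*$ can be lowered to any fixed positive number, but the growth in $n$ remains polynomial.

The absence of auxiliary variables is essential. The lifted approximation of the second order cone by Ben-Tal and Nemirovski [3], applied to $\|X\|_F\le\operatorname{Tr}(X)$, reaches any fixed distance $D>1$ with $O(n^2)$ nonzero coefficients. Corollary 1 thus shows that auxiliary variables save a factor of order $\ln n$.

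Two questions remain open. The first is the leading constant when $D$ is fixed or is a fixed power of $n$. The second is the order of $W(n,D)$ for fixed $D<1$, since Proposition 1 gives little information about systems that mix narrow and very wide inequalities.

## Appendix A. Proof of Proposition 1

We use the extremal matrix for $\mathcal{SDD}_h^*$ from [5] and [10, Lemma 1]. For $H\subseteq[n]$ with $|H|=h$, let $X_H$ equal $(2I-\mathbf 1\mathbf 1^T)/h$ on $H\times H$ and zero elsewhere, where $\mathbf 1$ is the all-ones vector. Then $\operatorname{Tr}(X_H)=1$ and $\operatorname{dist}(X_H)=1-2/h>D$. All $2\times2$ principal submatrices of $X_H$ are semidefinite, so $\langle A,X_H\rangle\ge0$ for every $A\in\mathcal S^n_+$ with $|\operatorname{supp}(A)\cap H|\le2$.

Suppose that $d(\mathcal A)\le D$ and that all widths are at most $k$. Then every $H$ contains a triple that lies in the support of some $A\in\mathcal A$. Averaging over $H$ shows that such triples form at least a fraction $1/\binom h3$ of all triples. Therefore
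$$|\mathcal A|\binom k3\ge\binom n3\Big/\binom h3.$$
For $k=2$ this is impossible, so $N_2(n,D)=\infty$. For $3\le k\le n$, the claim follows from $\binom n3/\binom k3\ge(n/k)^3$. $\square$
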